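# A Max-Flow Min-Cut Theorem for Granger Causality in Extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery from extremes usually requires that hidden variables have light enough tails, and it can return spurious links otherwise. We show that, in conditionally heteroskedastic time series, the *duration* of extremes carries causal information that hidden confounders cannot distort. The probability that one group of series stays above $v$ for $q$ steps, while another group stays calm, decays like $v^{-\kappa q}$, where $\kappa$ is the maximum flow from the first group to the second in the causal graph. In GARCH networks, $\kappa$ is the number of disjoint directed paths. From this law we prove that the directed graph on the observed self-exciting series (the latent projection) is identifiable. The hidden series can be any in number, can have any tail indices, and can act as confounders, as mediators or in feedback loops. The model is nonparametric and its innovations may be dependent. They must have all moments, and we prove that no fixed number of moments suffices. Without hidden mediators, no moment is needed. We also identify the size of causal effects under a graphical condition, and give a strongly consistent estimator of the graph from one trajectory.

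## 1 Introduction

Bodik and Pasche (2024) say that $X$ causes $Y$ in extremes if a very large $X_t$ forces a very large $Y_{t+1}$, given the rest of the system. A main attraction of this notion is that the rest of the system need not always be observed. They prove this for a stochastic recurrence equation with one hidden series, when the tail of $X$ is driven by its own heavy-tailed noise. They leave open the Kesten–Goldie regime, which governs GARCH models. They also ask whether extremes can measure the size of an effect.

These questions are part of a larger one. *If nothing is known about the hidden part of a system, how much of its causal structure do the observed extremes determine?*

We answer it for systems in which causes act on the scale of their effects. The estimator of Bodik and Pasche selects times at which $X$ is extreme and the other series are not. We study how long this state lasts, and call a run of such times an *episode*. The intuition is as follows.

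- A self-exciting series can remain at a high level $v$ with probability bounded away from zero at each step.
- A series with a parent at level $v$ is calm only with probability of order $1/v$.

An episode therefore pays a factor $1/v$, at every step, for each node at which the extreme is stopped. It is cheapest to stop it at a minimum cut. A hidden confounder may make an episode easier to start, but it cannot lower the cost of continuing it.

Theorem 1 makes this exact: the decay exponent of episodes is a minimum cut of the full causal graph, hidden nodes included. It needs no moment assumption and no comparison of tails.

Theorem 2, our main identification result, looks at how episodes end. If $X$ reaches $Y$ without passing through another observed series, then $Y$ becomes extreme right after a long episode with polynomially small probability. Otherwise, that probability is smaller than every power of $v$. This identifies the graph when the innovations have all moments, and Proposition 1 shows that the graph is not identifiable under any fixed moment condition. Theorem 3 removes the moment condition when there are no hidden mediators. Theorem 4 gives a condition under which episodes reproduce a randomized experiment, and Theorem 5 treats estimation.

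### 1.1 Existing literature and notation

The causal tail coefficient is due to Gnecco et al. (2021). Pasche et al. (2023) adjusted it for observed confounders, Bodik et al. (2024) adapted it to time series, and Bücher and Krali (2026) derived confidence sets for ancestral graphs. Leimenstoll and Schienle (2026) show that a heavy-tailed confounder can give the coefficient the same value as a causal link.

Conditioning on an extreme cause and on a window of non-extreme covariates is an idea of Bodik and Pasche (2024). For independent data, Bodik and Thams (2026) identify a linear effect by conditioning on non-extreme "safeguards" that monitor the confounders. Theorem 4 is a dynamic counterpart of their result.

Outside extreme value theory, methods based on conditional independence recover equivalence classes of graphs (Gerhardus and Runge, 2020). Linear autoregressions with hidden components are identified by Geiger et al. (2015), for generic non-Gaussian models with no more hidden than observed series. Salehkaleybar et al. (2018) treat an acyclic hidden part under a condition on the noise levels. Zou et al. (2026) exploit heteroskedasticity under hidden confounding through covariance restrictions.

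For tails of stochastic recurrence equations, see Buraczewski et al. (2016), Matsui and Świątkowski (2018) and Damek and Mentemeier (2025). Minimum cuts appear as outage exponents of wireless networks (Sreeram et al., 2008), and Sabot (2011) used flows to bound moments in random environments. These are the closest mathematical precedents we know for Theorem 1.

Section 2 sets out the model, Section 3 states the min-cut law, Section 4 treats identification, and Section 5 treats estimation. All proofs are in the Supplement.

Throughout, $G$ is a directed graph on $V=\{1,\dots,d\}$, with cycles and self-loops allowed, and $\mathrm{pa}(i)$ is the set of parents of $i$. Paths are directed and have distinct nodes. We identify a node with its series, writing $X_t$ for $W^X_t$. The letters $c,C$ denote positive constants that may change from line to line. They depend on the model and on the calm level $\tau$ below, but not on $v$ or on window lengths.

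## 2 From structural causality to extreme episodes

### 2.1 The model

Let
$$W^i_t=\sigma^i_t\,\eta^i_t,\qquad i\in V,\ t\in\mathbb Z,$$
where $(\mathbf W_t,\boldsymbol\sigma_t)$ is strictly stationary. For some filtration $(\mathcal F_t)$, the vector $\mathbf W_t$ is $\mathcal F_t$-measurable and $\boldsymbol\sigma_t$ is $\mathcal F_{t-1}$-measurable. We call $\sigma^i_t$ the *scale* and $\eta^i_t$ the *innovation*.

**Assumptions.** There are constants $K\ge1$, $\rho\in[0,1)$ and $p\in\mathbb N$, lags $\ell_{ji}\in\{1,\dots,p\}$, and *capacities* $\beta_i>0$ such that the following hold for every $t$.

**(C1)** For every $i$, with an empty maximum equal to zero,
$$1\vee\max_{j\in \mathrm{pa}(i)}|W^j_{t-\ell_{ji}}|\ \le\ \sigma^i_t\ \le\ K\ \vee\ K\max_{j\in \mathrm{pa}(i),\,1\le k\le p}|W^j_{t-k}|\ \vee\ \rho\max_{1\le k\le p}\sigma^i_{t-k}.$$

**(C2)** For every $I\subseteq V$ and all $u_i>0$,
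$$P\big(|\eta^i_t|\le u_i\text{ for all }i\in I\mid\mathcal F_{t-1}\big)\le K\prod_{i\in I}u_i^{\beta_i}.$$

**(C3)** For every $L<\infty$ there is $c_L>0$ such that, for all $u_i\in(0,L]$,
$$P\big(u_i<|\eta^i_t|\le 2u_i\text{ for all }i\in V\mid\mathcal F_{t-1}\big)\ge c_L\prod_{i\in V}u_i^{\beta_i}.$$

The last two conditions refer to a regular conditional distribution, so the $u_i$ may be $\mathcal F_{t-1}$-measurable. **We assume (C1)–(C3) throughout.** They are a quantitative form of the requirement, in Assumption A2 of Bodik and Pasche (2024), that extreme causes produce extreme effects. They impose no functional form, no Markov property and no independence between innovations.

Some results need one more condition. Let $\psi(x)=\sup_t\operatorname{ess\,sup}P(\max_i|\eta^i_t|>x\mid\mathcal F_{t-1})$.

**(C4)** $\psi(x)=O(x^{-\nu})$ as $x\to\infty$, for every $\nu>0$.

This restricts only the innovations. The series themselves can be very heavy-tailed: a stationary Gaussian ARCH(1) process can have any positive tail index.

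**Example 1 (GARCH networks).** Let $W^i_t=\mu^i_t+s^i_t\varepsilon^i_t$, with
$$(s^i_t)^2=\alpha_{i0}+\sum_{k=1}^p\Big\{\sum_j\alpha_{ijk}(W^j_{t-k})^2+\gamma_{ik}(s^i_{t-k})^2\Big\}.$$
The coefficients are non-negative, with $\alpha_{i0}>0$ and $\sum_k\gamma_{ik}<1$. There is an edge $j\to i$ when some $\alpha_{ijk}>0$. The mean $\mu^i_t$ is any function of the parents' past with $|\mu^i_t|\le Cs^i_t$. The vectors $\boldsymbol\varepsilon_t$ are i.i.d. with a positive continuous density, and all their subvectors have bounded densities. Correlated Gaussian, Student and Cauchy vectors qualify.

Any stationary non-anticipative solution satisfies (C1), with $\sigma^i_t$ a constant multiple of $s^i_t$. For the upper bound, use $x+\gamma y\le\max\{\rho^2x/(\rho^2-\gamma),\rho^2y\}$ for $x,y\ge0$ and $\gamma<\rho^2<1$. The density bounds give (C2) and (C3) with $\beta_i=1$.

**Example 2 (Stochastic recurrence equations).** Let $\mathbf W_t=\mathbf A_t\mathbf W_{t-1}+\mathbf B_t$ be stationary and non-anticipative, with $(\mathbf A_t,\mathbf B_t)$ i.i.d. and $(\mathbf A_t)_{ij}=0$ unless $j\to i$. Suppose the remaining entries of $\mathbf A_t$ and $\mathbf B_t$ are independent, with bounded, positive, continuous densities. Take $(\sigma^i_t)^2=1+\sum_{j\in\mathrm{pa}(i)}(W^j_{t-1})^2$.

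Given the past, $\eta^i_t$ is a linear combination of the entries in row $i$, with a unit vector of weights. One weight has modulus at least $(d+1)^{-1/2}$. Conditioning on the other entries shows that the density of $\eta^i_t$ is uniformly bounded, and uniformly positive on compact sets. So (C1)–(C3) hold with $\beta_i=1$ and $\rho=0$.

### 2.2 Episodes and cuts

Fix any $\tau>0$, and let $S,T\subset V$ be disjoint and non-empty.

**Definition 1 (Episode).** Let $E_{s,t}$ be the event that, at every time $u=s+1,\dots,t$,
$$|W^i_u|>v\ \text{ for all }i\in S,\qquad |W^i_u|\le\tau\ \text{ for all }i\in T.$$
Write $E_q=E_{-q,0}$ and $a_q=a_q(v)=P(E_q)$, with $a_0=1$.

**Definition 2 (Minimum cut).** A *cut* is a set $B\subseteq V\setminus S$ that meets every path from $S$ to $T$. It may contain nodes of $T$. Put
$$\kappa(S,T)=\min_{B\text{ a cut}}\ \sum_{i\in B}\beta_i .$$

If all $\beta_i=1$, then by Menger's theorem $\kappa(S,T)$ is the largest number of paths from $S$ to $T$ that share no node outside $S$.

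## 3 The min-cut law for episodes

The probability $a_q$ depends only on the law of the series in $S\cup T$. The number $\kappa(S,T)$ is a property of the whole causal graph.

**Theorem 1.** *Suppose that every node of $S$ has a self-loop, and let $\kappa=\kappa(S,T)$. For all sufficiently large $v$ and all $q\ge1$,*
$$v^{-C\omega}\,\big(c\,v^{-\kappa}\big)^q\ \le\ a_q(v)\ \le\ v^{C}\,\big(C(\log v)^d\,v^{-\kappa}\big)^q, \tag{1}$$
*where $\omega=1$ if $\rho=0$ and $\omega=\log v$ otherwise. In particular,*
$$\frac{-\log a_q(v)}{q\log v}\ \longrightarrow\ \kappa(S,T)\qquad\text{as }v\to\infty\text{ and }q/\omega\to\infty .$$

The proof is in Supplement S.2. As a first consequence, if $X$ has a self-loop, the law of the pair $(X,Y)$ determines whether $X$ is an ancestor of $Y$. Indeed, this happens exactly when $\kappa(\{X\},\{Y\})>0$.

The exponent also counts channels. Take $\beta_i=1$, $S=\{X\}$ and $T=\{Y^1,Y^2\}$, with $Z$ hidden.

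| Edges, apart from self-loops | $\kappa$ |
|---|---|
| $Z\to X,\ Z\to Y^1,\ Z\to Y^2$ | 0 |
| $X\to Z,\ Z\to Y^1,\ Z\to Y^2$ | 1 |
| $X\to Y^1,\ X\to Y^2$ | 2 |

Adding hidden series that are not descendants of $X$ changes none of these values. In the last two rows, $X$ affects both responses without any observed intermediary. The exponent still separates the two cases, and so detects the hidden bottleneck.

## 4 Identification under hidden confounders and mediators

Let $O\subseteq V$ be the observed nodes, and call the others hidden. For $i\ne j$, write $i\Rightarrow j$ if there is a path from $i$ to $j$ whose interior nodes, if any, are all hidden. On $O$, this relation is the directed part of the latent projection (Verma and Pearl, 1990). It records the influences that remain when all other observed series are held fixed.

In this section, $X\in O$ has a self-loop, $Y\in O\setminus\{X\}$, and episodes refer to
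$$S=\{X\},\qquad T=O\setminus\{X\}.$$
Put $Q=\lceil(\log v)^2\rceil$, $D=pd$, $\beta_*=\min_i\beta_i$ and $\bar\beta=\sum_i\beta_i$.

### 4.1 The causal graph

**Definition 3 (Breakthrough exponent).**
$$\Delta_{X\to Y}(v)=\frac1Q\sum_{q=Q+1}^{2Q}\frac{-\log P(|Y_1|>v\mid E_q)}{\log v}.$$

**Theorem 2.**

1. *If $X\Rightarrow Y$, then $\limsup_{v\to\infty}\Delta_{X\to Y}(v)\le 4D(D+1)\bar\beta^2/\beta_*$.*
2. *If $X\not\Rightarrow Y$ and (C4) holds, then $\Delta_{X\to Y}(v)\to\infty$.*

*Consequently, among models satisfying (C1)–(C4) in which the observed nodes have self-loops, the law of the observed series determines the relation $\Rightarrow$ on $O$.*

The proof is in Supplement S.3. The criterion uses no knowledge of the hidden nodes, the lags or the constants.

The idea behind the second part is the following. Under (C4), an extreme cannot appear suddenly. If it does not come from $X$, it must have been present for a long time in a hidden series upstream of $Y$. The episode has then been paying to stop two separate extremes.

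### 4.2 Heavy-tailed innovations

Condition (C4) cannot be replaced by a moment condition of any fixed order, whatever criterion is used.

**Proposition 1.** *For every $\nu>0$ there are two models satisfying (C1)–(C3) and $\psi(x)=O(x^{-\nu})$, each with one hidden node and a self-loop at $X$, such that the observed series have the same law in both, while $X\Rightarrow Y$ holds in exactly one.*

The construction, in Supplement S.4, relies on a hidden mediator. Confounders alone cause no such difficulty. To show this, we use an episode version of the causal tail coefficient,
$$\Gamma^{\rm ep}_{X\to Y}(v)=1-\Big\{\prod_{q=Q+1}^{2Q}P(|Y_1|\le\tau\mid E_q)\Big\}^{1/Q}.$$

**Theorem 3.** *Suppose that $X$ has no hidden child. If $X\to Y$ is an edge, then $\Gamma^{\rm ep}_{X\to Y}(v)\ge 1-Cv^{-\beta_Y}$ for large $v$. Otherwise, $\limsup_{v\to\infty}\Gamma^{\rm ep}_{X\to Y}(v)<1$.*

The proof is in Supplement S.5. Condition (C4) is not assumed. For instance, $X$ may have Gaussian innovations and its confounders Cauchy innovations.

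### 4.3 The size of the effect

Suppose now that $\mathbf W_t=h(\mathbf W_{t-1},\boldsymbol\varepsilon_t)$. The noise is i.i.d. and adapted, with $\boldsymbol\varepsilon_t$ independent of $\mathcal F_{t-1}$. Each $h_i$ depends on $\mathbf W_{t-1}$ only through $\mathrm{pa}(i)$, and $h(\cdot,e)$ is Lipschitz for every $e$. Example 2 and zero-mean ARCH(1) networks have this form.

We compare episodes with a *randomized experiment*. In it, the coordinate $X_0$ of the stationary system is overwritten by an independent draw from the law of $X_0$ given $E_q$, and the system then runs on.

**Theorem 4.** *Assume (C4) and $\rho=0$. Suppose that for every hidden ancestor $Z$ of $Y$ there is $M\in O\setminus\{X\}$ with $Z\Rightarrow M$ and $X\not\Rightarrow M$. Then there is $q_0$ such that, for all fixed $q\ge q_0$ and $k\ge1$, the Lévy–Prokhorov distance between*

- *the law of $(Y_1,\dots,Y_k)/X_0$ given $E_q$, and*
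- *the law of the same vector in the randomized experiment*

*tends to zero as $v\to\infty$. In Example 2, both converge to the law of the random impulse response $\big((\mathbf A_j\cdots\mathbf A_1)_{YX}\big)_{j\le k}$.*

The proof is in Supplement S.6. The series $M$ acts as a safeguard in the sense of Bodik and Thams (2026). Here it may be a descendant of $X$, and no tail dominance is needed, because a longer window compensates for a heavier confounder.

## 5 Estimation and causal discovery

We observe the series in $O$ at times $1,\dots,n$. Set
$$v=\exp\{(\log n)^{1/4}\},\qquad Q=\lceil(\log v)^2\rceil .$$
For an event $H$, let $\hat P(H)$ be the proportion of $t\in\{2Q,\dots,n-1\}$ at which $H$, shifted by $t$, occurs. Put $\hat\kappa(S,T)=-\log\hat P(E_Q)/(Q\log v)$. Define $\hat\Delta_{X\to Y}$ and $\hat\Gamma^{\rm ep}_{X\to Y}$ by replacing $P$ with $\hat P$, using the conventions $0/0=0$ and $-\log0=\infty$.

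**Theorem 5.** *Let $(\mathbf W,\boldsymbol\sigma)$ be ergodic. The following hold almost surely.*

1. *In the setting of Theorem 1, with $S,T\subseteq O$, we have $\hat\kappa(S,T)\to\kappa(S,T)$.*
2. *In the setting of Theorem 2, suppose that $\psi(x)\le C\exp\{-(\log x)^{1+\zeta}\}$ for some $\zeta>0$ and all $x\ge1$. Then, for all large $n$,*
$$\hat\Delta_{X\to Y}\le\log\log v\iff X\Rightarrow Y.$$
3. *In the setting of Theorem 3, for all large $n$,*
$$\hat\Gamma^{\rm ep}_{X\to Y}\ge1-1/\log v\iff X\to Y.$$

The proof is in Supplement S.7 and requires no mixing condition. The tail bound in part 2 covers Gaussian, exponential and lognormal tails. When all observed series have self-loops, applying part 2 to every ordered pair recovers their directed graph.

## 6 Conclusion

In conditionally heteroskedastic systems, the exponent at which extreme episodes die out is a maximum flow in the causal graph. It is therefore directed, and it is unaffected by confounding. This identifies the graph on the observed series with no assumption on the number, arrangement or tail indices of the hidden ones.

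The results have limits. The candidate cause must be self-exciting. Causes must act on the scale, so homoskedastic autoregressions are not covered. Our coefficients differ from the pairwise coefficient of Bodik and Pasche, about which we make no new claim. Finally, long episodes are rare: Theorem 5 shows that the graph can be learned, but it does not promise accuracy at usual sample sizes.

Two questions seem natural. What is the optimal sample complexity? Can the logarithmic factors left undetermined in (1) reveal more of the hidden graph?

---

# Supplement: Proofs

Replacing $\mathbf W$ by $\mathbf W/\tau$ and $\boldsymbol\sigma$ by $\max(1,1/\tau)\boldsymbol\sigma$ preserves the assumptions, with new constants. We therefore take $\tau=1$. The level $v$ is always large. Conditional bounds stated at time $0$ hold at every time, with the same proof. Put
$$N_t=\max\{\sigma^i_s,\ |W^i_s| : i\in V,\ t-p<s\le t\}.$$

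## S.1 Auxiliary results

Define the *drop* of node $i$ at time $t$, and the total weighted drop, by
$$\xi^i_t=\max\{0,-\log|\eta^i_t|\},\qquad \Xi_r=\sum_{t=1}^r\sum_{i\in V}\beta_i\xi^i_t .$$

**Lemma S.1.** *For $\theta\in(0,1)$ and $y\in\mathbb R$,*
$$P(\Xi_r\ge y\mid\mathcal F_0)\le K^r(1-\theta)^{-dr}e^{-\theta y}.$$
*In particular,*
$$P(\Xi_r\ge y\log v\mid\mathcal F_0)\le\{K(\log v)^d\}^r e^{y}v^{-y}. \tag{S.1}$$

*Proof.* For $z\ge0$ we have $e^{\theta z}=1+\int_0^\infty\theta e^{\theta x}\mathbf 1\{z>x\}\,dx$. By (C2), the conditional probability that $\beta_i\xi^i_t>x_i$ for all $i\in I$ is at most $K\exp(-\sum_{i\in I}x_i)$. Expanding the product over $i$ gives
$$\mathbb E\Big[\prod_ie^{\theta\beta_i\xi^i_t}\,\Big|\,\mathcal F_{t-1}\Big]\le K\sum_{I\subseteq V}\Big(\frac\theta{1-\theta}\Big)^{|I|}=K(1-\theta)^{-d}.$$
Iterate over $t$ and apply Markov's inequality. For (S.1), take $\theta=1-1/\log v$. ∎

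**Lemma S.2.** *Let $i_0\to\dots\to i_k$ be a path, with $k\ge0$, and let $t_l=t_{l-1}+\ell_{i_{l-1}i_l}$. Then $t_k\le t_0+D-p$. If $|W^{i_k}_{t_k}|\le1$, then*
$$\sum_{l=1}^k\xi^{i_l}_{t_l}\ge\log|W^{i_0}_{t_0}|,\qquad \sum_{l=0}^k\xi^{i_l}_{t_l}\ge\log\sigma^{i_0}_{t_0}.$$

*Proof.* The first claim follows from $k\le d-1$. For the others, chain the inequalities $|W^{i_l}_{t_l}|\ge\sigma^{i_l}_{t_l}\exp(-\xi^{i_l}_{t_l})$ and $\sigma^{i_l}_{t_l}\ge|W^{i_{l-1}}_{t_{l-1}}|$. ∎

Let $\Pi$ be the set of paths from $S$ to $T$ whose interior avoids $S\cup T$. Let $J$ be the set of their non-initial nodes.

**Lemma S.3.** *On $E_{0,r}$, we have $\sum_{t=1}^r\sum_{i\in J}\beta_i\xi^i_t\ge\kappa(r-D)\log v$.*

*Proof.* We may assume $r>D$. Every path from $S$ to $T$ contains a member of $\Pi$. The max-flow min-cut theorem with node capacities (Ford and Fulkerson, 1962) therefore gives weights $f_\pi\ge0$ with
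$$\sum_{\pi\in\Pi}f_\pi=\kappa,\qquad \sum_{\pi\ni i}f_\pi\le\beta_i\quad(i\notin S).$$
Start $\pi$ at a time $t_0\in\{1,\dots,r-D\}$. By Lemma S.2, the drops at its non-initial nodes sum to at least $\log v$. Multiply by $f_\pi$ and sum over $\pi$ and $t_0$. For a given $\pi$, each pair $(i,t)$ arises from at most one $t_0$. Hence the total coefficient of $\xi^i_t$ is at most $\beta_i$. ∎

For lower bounds we steer the process. Say that it *hits the target* $(w^i)_{i\in V}$ at time $t$ if $w^i<|W^i_t|\le2w^i$ for all $i$. By (C3), on the event that $w^i\le2^p\sigma^i_t$ for all $i$,
$$P(\text{the target is hit}\mid\mathcal F_{t-1})\ge c\prod_i(w^i/\sigma^i_t)^{\beta_i}. \tag{S.2}$$

## S.2 Proof of Theorem 1

**Upper bound.** Lemma S.3 and (S.1) give
$$P(E_{0,q}\mid\mathcal F_0)\le v^{\kappa D}\{Ke^\kappa(\log v)^dv^{-\kappa}\}^q. \tag{S.3}$$

**Lower bound.** Fix $K_0\ge1$ with $P(N_0\le K_0)>1/2$. Put $K_1=2KK_0$, $v_t=\min(2^t,v)$ and $t_*=\lceil\log_2v\rceil$.

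For $B\subseteq V\setminus S$, let $R_B$ consist of $S$ and all nodes reachable from $S$ without entering $B$. Every node of $R_B$ has a parent in $R_B$; for nodes of $S$, this is the self-loop. No node outside $R_B\cup B$ has a parent in $R_B$. Define the *$B$-target* at time $t\ge1$ to be $v_t$ on $R_B$ and $1/2$ elsewhere.

Suppose that $N_0\le K_0$ and that the $B$-targets were hit at times $1,\dots,t-1$. Then:

- (a) $\sigma^i_t\ge2^{-p}v_t$ for $i\in R_B$;
- (b) $\sigma^i_t\le K_1v_t$ for all $i$;
- (c) $\sigma^i_t\le K_1$ for $i\notin R_B\cup B$.

For (a), use $\sigma^i_t\ge1$ if $t\le p$, and a parent in $R_B$ otherwise. Both (b) and (c) follow from the upper bound in (C1), by induction on $t$. By (S.2), the next target is hit with conditional probability at least $c\,v^{-\sum_{i\in B}\beta_i}$.

Let $B$ be a minimum cut. Then $R_B\cap T=\emptyset$, so hitting the targets up to time $t_*+q$ implies $E_{t_*,t_*+q}$. Thus
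$$P(E_{t_*,t_*+q}\mid\mathcal F_0)\ge(cv^{-\kappa})^{q+t_*}\,\mathbf 1\{N_0\le K_0\}. \tag{S.4}$$
Taking expectations proves (1) with $\omega=\log v$.

**Lower bound when $\rho=0$.** Use the $\emptyset$-targets up to time $t_*$ and the $B$-targets afterwards. The first $t_*$ steps have probability at least $c^{t_*}\ge v^{-C}$. Since $R_B\subseteq R_\emptyset$, bounds (a) and (b) remain valid at all later times. So each of the next $p$ steps has probability at least $cv^{-\bar\beta}$. After these steps (c) holds too, because the bound in (C1) does not involve earlier scales. Each further step then has probability at least $cv^{-\kappa}$. This proves (1) with $\omega=1$. ∎

We record a consequence. By (1), $\log a_q=-\kappa q\log v+O(Q\log\log v)$, uniformly in $q\le2Q$. Telescoping gives, uniformly in $1\le r\le Q$,
$$\frac1{Q\log v}\sum_{q=Q+1}^{2Q}\log\frac{a_{q-r}}{a_q}=\frac1{Q\log v}\sum_{j=0}^{r-1}\log\frac{a_{Q-j}}{a_{2Q-j}}=r\{\kappa+o(1)\}. \tag{S.5}$$

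## S.3 Proof of Theorem 2

Write $b_q=P(E_q,\ |Y_1|>v)$.

### Part 1

Suppose $X\Rightarrow Y$. Delete every node outside $T$ that has no path to $T$. The remaining set contains $O$ and is closed under taking parents. So (C1)–(C3) still hold, and the episodes and $\kappa$ are unchanged. We keep the original values of $D$, $\beta_*$ and $\bar\beta$, which remain valid bounds.

**Claim 1.** For $x\ge1$,
$$P(E_{0,2D},\ N_D>x\mid\mathcal F_0)\le C_1x^{-\beta_*/2},\qquad C_1=(2^dK)^{2D}. \tag{S.6}$$

On this event, some node has a scale or an absolute value above $x$ at a time in $\{1,\dots,D\}$. Follow a path from that node to $T$. Lemma S.2 gives $\Xi_{2D}\ge\beta_*\log x$. Now apply Lemma S.1 with $\theta=1/2$.

**Claim 2.** On $E_{-p,0}\cap\{N_0\le x\}$,
$$P(E_{0,D},\ |Y_{D+1}|>v\mid\mathcal F_0)\ge c\,x^{-\bar\beta(D+1)}. \tag{S.7}$$

On this event, $x\ge|X_0|>v$. Take a path $X=i_0\to\dots\to i_k=Y$ with hidden interior. Attach times as in Lemma S.2, with $t_k=D+1$, so that $t_0\ge1$. For $1\le t\le D+1$, give node $i$ the target $v$ if $i=X$ or if $(i,t)=(i_l,t_l)$ for some $l$. Otherwise give it the target $1/2$.

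Suppose the earlier targets were hit. Then each target is at most the corresponding scale, by the self-loop at $X$ and the edges of the path. By induction, every scale is at most $2Kx$. By (S.2), each step therefore has probability at least $c(4Kx)^{-\bar\beta}$. Hitting all the targets implies the event in (S.7), because the interior of the path is hidden.

**Conclusion.** Let $q\ge2D$. Apply Claim 2 at time $-D$ and Claim 1 at time $-2D$:
$$b_q\ge cx^{-\bar\beta(D+1)}P(E_{-q,-D},\ N_{-D}\le x)\ge cx^{-\bar\beta(D+1)}\big(a_q-C_1x^{-\beta_*/2}a_{q-2D}\big).$$
Let $x$ be the least power of two for which the last bracket is at least $a_q/2$. Then $x\le C(a_{q-2D}/a_q)^{2/\beta_*}$, and so
$$\log\frac{a_q}{b_q}\le C+\frac{2\bar\beta(D+1)}{\beta_*}\log\frac{a_{q-2D}}{a_q}.$$
Average over $Q<q\le2Q$, and use (S.5) with $r=2D$ and $\kappa\le\bar\beta$. This proves part 1.

### Part 2

Let $T_0=\{M\in T:X\not\Rightarrow M\}$. Let $U$ consist of $T_0$ and all hidden nodes $Z$ with $Z\Rightarrow M$ for some $M\in T_0$. Concatenating paths shows that no $i\in U$ satisfies $X\Rightarrow i$. It follows that:

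- (U1) $U\cap J=\emptyset$;
- (U2) every parent of a node of $U$ lies in $U\cup T$;
- (U3) from every node of $U$, a path inside $U$, possibly of length zero, leads to $T$.

**Lemma S.4.** *Let $\delta=\beta_*/(8D)$ and $r\ge D$, and suppose that $\lambda=v^{1/(12r)}\ge K$. Let $H_r$ be the event that $|W^i_t|>\sqrt v$ for some $i\in U$ and some $t\in\{r,r+1\}$. Then*
$$P(E_{0,r}\cap H_r\mid\mathcal F_0)\le e_r:=\{C(\log v)^d\}^r\,v^{\kappa D-(\kappa+\delta)r}+(r+1)\psi(\lambda). \tag{S.8}$$

*Proof.* Outside an event of conditional probability at most $(r+1)\psi(\lambda)$, we have $|\eta^i_t|\le\lambda$ for all $i$ and all $1\le t\le r+1$. Assume this, together with $E_{0,r}\cap H_r$.

**Tracing the extreme backwards.** Start from a pair $(i,t)$ given by $H_r$, so that $\sigma^i_t>\sqrt v/\lambda$. Suppose we have reached a pair $(i,t)$ with $i\in U$, $p<t\le r+1$ and $\sigma^i_t>K$. By (C1), one of the following holds for some $k\in\{1,\dots,p\}$.

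- $\sigma^i_{t-k}\ge\sigma^i_t$. Then we move to $(i,t-k)$.
- $|W^j_{t-k}|\ge\sigma^i_t/K>1$ for a parent $j$ of $i$. Since $1\le t-k\le r$, the episode rules out $j\in T$, so $j\in U$ by (U2). We move to $(j,t-k)$, where the scale is at least $\sigma^i_t/\lambda^2$.

There are at most $r$ moves. Hence every scale we meet exceeds $\sqrt v\,\lambda^{-2r-1}\ge v^{1/4}\ge K$, and the procedure continues until the time lies in $\{1,\dots,p\}$. Thus any $p$ consecutive times in $\{1,\dots,r\}$ include one at which a node of $U$ has scale above $v^{1/4}$.

**Counting the extra drops.** Take $\lfloor r/D\rfloor\ge r/(2D)$ disjoint blocks of $D$ consecutive times in $\{1,\dots,r\}$. In each block, pick such a node during the first $p$ times, and follow the path in (U3). By Lemma S.2, the path ends within the block and its drops sum to at least $\frac14\log v$. Therefore
$$\sum_{t=1}^r\sum_{i\in U}\beta_i\xi^i_t\ge\delta r\log v .$$
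By (U1), these drops are distinct from those counted in Lemma S.3. So $\Xi_r\ge\{(\kappa+\delta)r-\kappa D\}\log v$, and (S.1) completes the proof. ∎

Now suppose $X\not\Rightarrow Y$, so that $Y\in U$. Applying Lemma S.4 at time $-r$ gives $b_q\le e_r\,a_{q-r}$ for $q\ge r$. By (S.5),
$$\Delta_{X\to Y}(v)\ge\frac{-\log e_r}{\log v}-r\{\kappa+o(1)\}. \tag{S.9}$$
Fix $r\ge D$. Under (C4), the second term of $e_r$ decays faster than every power of $v$. Hence $\liminf_v\Delta_{X\to Y}(v)\ge\delta r-\kappa D$. Since $r$ is arbitrary, part 2 follows. ∎

## S.4 Proof of Proposition 1

Write $\langle w\rangle=(1+\|w\|_2^2)^{1/2}$. Let $\phi$ be the standard normal density and $f$ the Student density with $\nu$ degrees of freedom. Fix an integer $k>\nu+1$.

**First model.** Let $\mathbf M=(M^1,\dots,M^k)$ and
$$X_t=\langle X_{t-1}\rangle\varepsilon^X_t,\qquad Z_t=\langle X_{t-1}\rangle\varepsilon^Z_t,\qquad M^j_t=\langle Z_{t-1}\rangle\varepsilon^j_t,\qquad Y_t=\langle\mathbf M_{t-1}\rangle\varepsilon^Y_t .$$
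All innovations are independent. The $\varepsilon^Y_t$ have density $f$, and the others have density $\phi$. A stationary solution exists because $\mathbb E\log|\varepsilon^X_t|<0$. This is a case of Example 1. Only $Z$ is hidden, so $X\not\Rightarrow Y$.

**A posterior bound.** Put $\Theta_t=\langle Z_{t-2}\rangle/\langle\mathbf M_{t-1}\rangle$. Let $\pi_{x,m}$ be its law given $X_{t-3}=x$ and $\mathbf M_{t-1}=m$. The corresponding conditional density of $Z_{t-2}$ is proportional to
$$\phi(z/\langle x\rangle)\,\langle z\rangle^{-k}\exp\{-\|m\|_2^2/(2\langle z\rangle^2)\}.$$
Let $\mu=\langle m\rangle$ and $s\ge3$. The event $\Theta_t>s$ implies $|z|>(s-1)\mu\ge2\mu$. Compare its mass with that of $\{\mu\le|z|\le2\mu\}$, on which $\mu\le\langle z\rangle\le3\mu$. Since the first factor of the density decreases in $|z|$,
$$\pi_{x,m}\big((s,\infty)\big)\le\frac{\int_{(s-1)\mu}^\infty z^{-k}\,dz}{\mu(3\mu)^{-k}e^{-1/2}}\le Cs^{1-k},$$
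uniformly in $x$ and $m$.

For $s\ge1$ we have $s^{-1}\phi(y/s)\le Cs^\nu(s+|y|)^{-\nu-1}\le Cs^\nu f(y)$. As $\nu<k-1$, we can fix $s_0\ge3$ so large that
$$g_{x,m}(y):=\int_{s>s_0}s^{-1}\phi(y/s)\,\pi_{x,m}(ds)\le f(y)/2\qquad\text{for all }x,m,y.$$
Then $h_{x,m}=(f-g_{x,m})/\pi_{x,m}\big((0,s_0]\big)$ is a probability density lying between $f/2$ and $2f$.

**Second model.** Keep $X$, $Z$ and $\mathbf M$. Put $Y_t=\langle\mathbf M_{t-1}\rangle\tilde\varepsilon_t$, where $\tilde\varepsilon_t$ is drawn using fresh independent randomness. Its law is $N(0,\Theta_t^2)$ if $\Theta_t>s_0$, and it has density $h_{X_{t-3},\mathbf M_{t-1}}$ otherwise.

Add the edge $Z\to Y$ with lag 2, and take $\sigma^Y_t=\langle Z_{t-2}\rangle\vee\langle\mathbf M_{t-1}\rangle$. Given the past, $\eta^Y_t$ is independent of the other innovations. It is either standard normal or has density $y\mapsto u\,h_{x,m}(uy)$ for some $u\in[1,s_0]$. Hence (C1)–(C3) hold, $\psi(x)=O(x^{-\nu})$, and $X\Rightarrow Y$.

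**The observed laws agree.** Given the whole process $(X,\mathbf M)$, the variables $\Theta_t$ are independent, with laws $\pi_{X_{t-3},\mathbf M_{t-1}}$. So the $\tilde\varepsilon_t$ are conditionally independent, each with density $g_{x,m}+(f-g_{x,m})=f$. Thus $(X,\mathbf M,Y)$ has the same law in both models. ∎

## S.5 Proof of Theorem 3

Let $B$ be the set of children of $X$ other than $X$ itself. It is a cut. It is contained in $T$, and hence in every cut. So $\kappa=\sum_{i\in B}\beta_i$.

Let $q\ge p$. On $E_q$ we have $\sigma^i_1>v$ for all $i\in B$. By (C2), on $E_q$,
$$P(E_{0,1}\mid\mathcal F_0)\le Kv^{-\kappa},\qquad P(|W^i_1|\le1\mid\mathcal F_0)\le Kv^{-\beta_i}\quad(i\in B). \tag{S.10}$$
The second bound proves the theorem when $Y\in B$.

Let $Y\notin B$. Apply (C2) to $B\cup\{Y\}$. Then apply (C3) with $u_Y=1/(2\sigma^Y_1)$ and all other $u_i=1$. On $E_q$, this gives
$$P(E_{0,1}\mid\mathcal F_0)\le Kv^{-\kappa}(\sigma^Y_1)^{-\beta_Y}\le Cv^{-\kappa}P(|Y_1|\le1\mid\mathcal F_0). \tag{S.11}$$
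Hence $P(|Y_1|\le1\mid E_q)\ge cv^\kappa a_{q+1}/a_q$.

The first bound in (S.10) gives $a_{Q+1}\le(Kv^{-\kappa})^{Q+1-p}$. Combining this with the lower bound in (1),
$$\prod_{q=Q+1}^{2Q}P(|Y_1|\le1\mid E_q)\ge(cv^\kappa)^Q\,\frac{a_{2Q+1}}{a_{Q+1}}\ge c^Q\exp\{-C(\log v)^2\}.$$
Since $Q\ge(\log v)^2$, the $Q$-th root is bounded away from zero. ∎

## S.6 Proof of Theorem 4

Fix $q\ge D$. Apply Lemma S.4 with $r=q$, use (C4), and divide by the lower bound in (1) with $\omega=1$:
$$P\Big(\max_{i\in U}|W^i_0|>\sqrt v\ \Big|\ E_q\Big)\le\frac{e_q}{a_q}\le v^{C-\delta q+o(1)}.$$
Here $C$ does not depend on $q$, so the right side tends to zero once $q>C/\delta$.

By hypothesis, every hidden ancestor of $Y$ lies in $U$. The observed nodes other than $X$ are calm on $E_q$. Thus, with conditional probability tending to one, $Y$ and all its ancestors other than $X$ have modulus at most $\sqrt v$ at time $0$.

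Work under $P(\cdot\mid E_q)$. The future noise is still i.i.d. and independent of $\mathbf W_0$. Take an independent stationary vector, overwrite its $X$-coordinate with $X_0$, and run it forward with the same noise. The resulting process $\mathbf W'$ has the law of the randomized experiment.

Let $\Lambda(e)$ be the Lipschitz constant of $h(\cdot,e)$ in the maximum norm. Only $Y$ and its ancestors affect $Y_j$, so
$$|Y_j-Y'_j|\le\Lambda(\boldsymbol\varepsilon_1)\cdots\Lambda(\boldsymbol\varepsilon_j)\,O_P(\sqrt v)=O_P(\sqrt v).$$
Dividing by $|X_0|>v$ proves the first claim. In Example 2, $Y'_j=(\mathbf A_j\cdots\mathbf A_1)_{YX}X_0+O_P(1)$, which proves the second. ∎

## S.7 Proof of Theorem 5

The proofs of Theorems 1–3 integrate conditional inequalities. We show that the same inequalities hold for empirical frequencies.

**Lemma S.5.** *Let $H,H'$ be events determined by $(\mathbf W,\boldsymbol\sigma)$ up to time $r$, where $1\le r\le\log n$. Write $H(t),H'(t)$ for their shifts by $t$. Suppose that*
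$$P(H(t)\mid\mathcal F_t)\le\chi\,P(H'(t)\mid\mathcal F_t)\qquad\text{for all }t,$$
*where $0\le\chi\le n^{1/20}$. Then, for $n$ larger than an absolute constant, $\hat P(H)\le\chi\hat P(H')+n^{-1/4}$ with probability at least $1-\exp(-n^{1/4})$.*

*Proof.* Along each residue class of $t$ modulo $r$, the variables $\mathbf 1_{H(t)}-P(H(t)\mid\mathcal F_t)$ are martingale differences bounded by one. By the inequality of Azuma (1967), a sum of at most $n$ of them exceeds $n^{2/3}$ in modulus with probability at most $2\exp(-n^{1/3}/2)$. The same holds for $H'$. Outside these $2r$ exceptional events, the total error is at most $(1+\chi)rn^{2/3}/(n-2Q)\le n^{-1/4}$. ∎

**Step 1: transfer.** Apply Lemma S.5 to (S.3), (S.4), (S.6)–(S.8), (S.10) and (S.11), in the settings where they were proved. In each, include the past episode event over which it was integrated there. Use all $q\le2Q+1$, the value $r=\lceil(\log\log v)^2\rceil$ in (S.8), and all powers of two $x\le\exp\{(\log n)^{4/5}\}$.

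There are $O((\log n)^2)$ such inequalities. Each looks $O(Q)$ steps ahead. Since $Q\log v=O((\log n)^{3/4})$, each multiplier $\chi$ satisfies $|\log\chi|=o(\log n)$. Shifting an event by $O(Q)$ steps changes its frequency by $O(Q/n)$. By the Borel–Cantelli lemma, almost surely for all large $n$, all the integrated inequalities hold for $\hat P$ with an additive error of at most $n^{-1/5}$.

**Step 2: the errors are negligible.** By the ergodic theorem, $\hat P(N_0\le K_0)>1/2$ eventually. Write $\hat a_q=\hat P(E_q)$. Then (S.4) gives, for $q\le2Q+1$,
$$\hat a_q\ge\tfrac14(cv^{-\kappa})^{q+t_*}\ge\exp\{-C(\log n)^{3/4}\}.$$
So the frequencies $\hat a_q$ and all the multipliers are at least $n^{-o(1)}$. The additive errors can therefore be absorbed by changing the constants.

The power of two chosen in part 1 of Supplement S.3, now computed from the $\hat a_q$, is at most $\exp\{C(\log n)^{3/4}\}$. It is thus among those covered in Step 1.

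Consequently, the following hold with $\hat P$ in place of $P$: the bounds (1) with $\omega=\log v$ and $q\le2Q+1$, the relations (S.5) and (S.9), part 1 of Theorem 2, and Theorem 3. This proves parts 1 and 3 of Theorem 5. It also shows that $\hat\Delta_{X\to Y}$ is eventually bounded when $X\Rightarrow Y$.

**Step 3: the case $X\not\Rightarrow Y$.** With $r=\lceil(\log\log v)^2\rceil$, we have $\lambda=v^{1/(12r)}\to\infty$. The tail assumption gives
$$\frac{-\log\psi(\lambda)}{r\log v}\ge\frac{c\,(\log v)^{\zeta}}{r^{2+\zeta}}\to\infty .$$
So the second term of $e_r$ is negligible against the first. The empirical form of (S.9) yields
$$\hat\Delta_{X\to Y}\ge\{\delta-o(1)\}\,r-\kappa D,$$
which eventually exceeds $\log\log v$. This proves part 2. ∎
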